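# Length-Squared Sampling for Tensors of High Order: Nearly Tight Query Bounds and a Superpolynomial Quantum Advantage

Claude

*Autonomous unpublished manuscript*

Frieze, Kannan and Vempala showed that length-squared sampling yields a low-rank approximation of a matrix in time independent of its dimensions. We study the same problem for a tensor of order $d$ and approximations of multilinear (Tucker) rank $k$. The cost turns out to be exponential in $\sqrt d$.

Suppose we can read entries and draw length-squared samples, both from the whole tensor and along its fibers. We find the description of an approximation of rank $O(k/\varepsilon)$ whose squared error exceeds the best rank-$k$ error by at most $\varepsilon\|\mathbf A\|_F^2$. The time is $\exp(O(\sqrt d\,\log^2(dk/\varepsilon)))$, whatever the mode sizes.

Conversely, let $k\ge4$ and $\varepsilon=1/100$. Every classical algorithm with output rank $O(k)$ must read $k^{\Omega(\sqrt d)}$ entries, even if all entries are $\pm1$ and the mode sizes are $O(k)$. For such inputs we give a matching query bound of $k^{O(\sqrt d)}$.

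A quantum algorithm that is given copies of the tensor as a state needs only time polynomial in $d$, $k$, $1/\varepsilon$ and the mode sizes. Thus, in the query model, low-rank approximation of tensors has a superpolynomial quantum speedup that length-squared sampling cannot remove.

*Key Words and Phrases:* tensor algorithms, sampling, Tucker decomposition, query complexity, dequantization

## 1. INTRODUCTION

Data indexed by $d$ attributes form a tensor $\mathbf A\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$, where $d\ge 2$. Principal component analysis of such data, in the sense of [Tucker 1966], chooses a small subspace $V_i\subseteq\mathbb R^{n_i}$ for each mode and projects $\mathbf A$ onto $V_1\otimes\cdots\otimes V_d$. If $P_i$ is the orthogonal projection onto $V_i$, the error is

$$\mathrm{err}(V_1,\dots,V_d)=\|\mathbf A-(P_1\otimes\cdots\otimes P_d)\mathbf A\|_F^2 .$$

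Let $\mathrm{OPT}_k$ be the least error over subspaces of dimension at most $k$. The subspaces serve as the *description* of the approximation. The projected tensor is not written out.

For $d=2$ this is low-rank matrix approximation, and [Frieze et al. 2004] asked how fast it can be done. Given samples drawn in proportion to squared entries, they achieved error $\mathrm{OPT}_k+\varepsilon\|\mathbf A\|_F^2$ in time $\mathrm{poly}(k/\varepsilon)$. Their method later acquired a second role. Starting with [Tang 2019], it was used to show that quantum algorithms for low-rank matrices have only a polynomial advantage.

There are two obvious extensions to large $d$. One is to treat each mode as a separate matrix problem. This is fast, but the $d$ errors add up, so the error or the rank grows by a factor of $d$. The other is to sample a few indices in every mode and read the resulting subtensor, which has at least $2^d$ entries. We show that the true cost lies between these two.

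Our first result is an algorithm. The constant $c$ comes from the sampling assumptions in Section 1.1, and it equals 1 for exact length-squared sampling. The main case is $g=1$. Larger values of $g$ trade rank for time.

THEOREM 1. *Let $\mathbf A$ satisfy Assumptions 1 and 2. Let $k,g,r$ be positive integers with $r\ge gk$, and let $0<\varepsilon<1$. Put $b=\lceil d/g\rceil$ and $Z=2dr/(c\varepsilon)$. A randomized algorithm finds subspaces $V_i$ of dimension at most $r$ such that, with probability at least $9/10$,*

$$\mathrm{err}(V_1,\dots,V_d)\le\frac{r+1}{r+1-gk}\,\mathrm{OPT}_k+\varepsilon\|\mathbf A\|_F^2.\tag{1}$$

*Each $V_i$ is described by linear combinations of sampled fibers. The running time is $Z^{O(\min\{b,\sqrt b\log Z\})}$, independent of $n_1,\dots,n_d$. If $g=1$, the algorithm also returns a number between $\mathrm{OPT}_r-\varepsilon\|\mathbf A\|_F^2$ and the right side of (1).*

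With $g=1$ and $r=k+\lceil k/\varepsilon\rceil$, the excess error is at most $2\varepsilon\|\mathbf A\|_F^2$ and the time is $\exp(O(\sqrt d\log^2Z))$. If the modes are small and only queries are counted, no extra rank is needed.

THEOREM 2. *Let $\mathbf A$ satisfy Assumption 1 and have mode sizes at most $n$, where $n\ge2$. Let $0<\varepsilon<1$. With $n^{O(\sqrt d\log(2/(c\varepsilon)))}$ samples and queries, and unrestricted computation, one can find subspaces of dimension at most $k$ whose error is at most $\mathrm{OPT}_k+\varepsilon\|\mathbf A\|_F^2$ with probability at least $9/10$.*

Our **main result** is that the exponent $\sqrt d$ is necessary. We prove it for two weak forms of the problem, defined by thresholds $\beta_1<\beta_2$.

- *Search.* Given that $\mathrm{OPT}_k\le\beta_1\|\mathbf A\|_F^2$, output subspaces of dimension at most $r$ with error at most $\beta_2\|\mathbf A\|_F^2$.
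- *Decision.* Distinguish $\mathrm{OPT}_k\le\beta_1\|\mathbf A\|_F^2$ from $\mathrm{OPT}_r>\beta_2\|\mathbf A\|_F^2$.

THEOREM 3. *Consider either of the following settings.*

*(a) All entries are $\pm1$, and $(\beta_1,\beta_2)=(0.97,0.98)$.*

*(b) $(\beta_1,\beta_2)=(\beta,1-\beta)$ for a fixed $\beta\in(0,1/2)$, and the uniform distribution satisfies Assumptions 1 and 2 with a suitable constant $c=c(\beta)>0$.*

*There is a constant $\delta>0$, depending only on the setting, with the following property. Let $r\ge k\ge4$, $\lambda=r/k$ and $d\ge\lambda/\delta$. For some mode size $n\le r/\delta$, every classical randomized algorithm that solves the search or the decision problem with probability $2/3$ reads at least*

$$\delta\,k^{\delta\sqrt d/\lambda^{5/2}}$$

*entries. If also $k\ge\lambda^6/\delta$, it reads at least $\delta\,k^{\delta\sqrt{d/\lambda}}$ entries.*

In setting (a), length-squared sampling from any subtensor is uniform sampling, and the norm of every subtensor is known in advance. So the bound holds even if all such oracles are free. It does not hold for quantum algorithms.

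THEOREM 4. *Let $\mathbf A$ have mode sizes at most $n$, let $r\ge k$, and let $0<\varepsilon<1$. Given copies of the state $\sum_x\mathbf A_x|x\rangle/\|\mathbf A\|_F$, a quantum algorithm outputs explicit subspaces of dimension at most $r$ that satisfy (1) with $g=1$. It also outputs the number in Theorem 1, divided by $\|\mathbf A\|_F^2$. It succeeds with probability at least $9/10$ and uses $\mathrm{poly}(d,n,r,1/\varepsilon)$ copies and time.*

The exponent arises as follows. Regard $P_i$ as a test applied to mode $i$. The mass retained by the approximation is the probability of passing all $d$ tests. A quantum algorithm can apply all of them to one copy of the state. Length-squared sampling can estimate the joint outcome of any $m$ of them, at a cost exponential in $m$. The conjunction of $d$ bits is approximated by a polynomial of degree about $\sqrt d$, and this gives the upper bounds.

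For the lower bound, we take a certificate that a much smaller degree does not suffice and build from it the covariance of a Gaussian tensor. We choose coordinates in which every interaction among $m$ modes has entries exponentially small in $m$. The good subspaces then have almost no effect on any small set of entries.

Throughout, $\|\cdot\|$ is the operator norm, $|\cdot|$ is Euclidean length and $\preceq$ is the semidefinite order. For an index $x=(x_1,\dots,x_d)$ and a set $J$ of modes, $x_J$ and $x_{-J}$ are the coordinates inside and outside $J$. A *fiber* in mode $i$ is a vector $\mathbf A(\cdot,x_{-i})$.

### 1.1 Sampling assumptions

We assume $\mathbf A\ne0$.

*Assumption 1.* There are a probability distribution $q$ on indices and known numbers $\phi$ and $c\in(0,1]$ such that

$$\mathbf A_x^2\le\phi\,q(x)\ \text{ for all }x,\qquad \phi\le\|\mathbf A\|_F^2/c .$$

We can draw $x$ from $q$, and we can read $\mathbf A_x$ and $q(x)$ for any $x$.

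*Assumption 2.* For each mode $i$ and each $x$ with $q(x)>0$, we can sample from and evaluate the conditional distribution $q(\cdot\mid x_{-i})$.

If no entry exceeds a known constant multiple of a known root mean square entry, the uniform distribution satisfies both assumptions. For a general tensor, one pass over the nonzero entries suffices to build the required tables.

In Sections 3–5 we rescale so that $\phi=1$. Then

$$\mathbf A_x^2\le q(x),\qquad c\le\|\mathbf A\|_F^2\le1.\tag{2}$$

We count arithmetic operations and oracle calls, and charge $\mathrm{poly}(s)$ for the spectral decomposition of an $s\times s$ matrix.

### 1.2 Applications

1.2.1 *Quantum speedups for low-rank problems.* The recommendation algorithm of [Kerenidis and Prakash 2017] was a leading candidate for an exponential quantum speedup on classical data, until [Tang 2019] simulated it by length-squared sampling. Many other low-rank matrix algorithms have been simulated in the same way [Chia et al. 2022].

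Theorems 3 and 4 show that this cannot be done for tensors of growing order. Take setting (b) with $k=r=4$ and $\beta=0.01$. The input has bounded entries and constant mode size, and some approximation of rank 4 retains 99% of its squared norm.

- A quantum algorithm finds an approximation of rank 4 that retains 94%, using $\mathrm{poly}(d)$ time and queries.
- A classical algorithm needs $2^{\Omega(\sqrt d)}$ queries to retain 1%.

Here one copy of the state costs $O(1)$ quantum queries in expectation, so no special data structure is involved. The output is classical, and the separation rests on no complexity assumption. Setting (a), with $r=200k$, gives a separation against every form of exact length-squared sampling.

In terms of the number $N$ of entries, the gap is $\mathrm{polylog}\,N$ against $\exp(\Omega(\sqrt{\log N}))$. By Theorem 2, the classical query bound cannot be raised.

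1.2.2 *The price of polynomial time.* Take $k=d^6$ in the search problem of setting (a), and allow output rank $\lambda k$ with $200\le\lambda\le\delta d$. Theorem 3 gives the lower bound $d^{\Omega(\sqrt{d/\lambda})}$. Theorem 1 with $g=\lfloor\lambda/200\rfloor$ gives time $d^{O(\sqrt{d/\lambda}\,\log d)}$, and polynomial time when $\lambda=\Omega(d)$. So a classical polynomial-time sampling algorithm must in general enlarge the rank by a factor proportional to $d$.

1.2.3 *Testing for a small model.* For matrices, a constant number of samples tells us whether a good approximation of constant rank exists. The decision form of Theorem 3 shows that the corresponding test for tensors takes $2^{\Omega(\sqrt d)}$ queries. This remains true for any constant gap in the error and any constant slack in the rank.

## 2. MULTILINEAR RANK

The *unfolding* $\mathbf A_{(i)}$ is the matrix whose columns are the fibers in mode $i$. A tensor has multilinear rank at most $k$ if every unfolding has rank at most $k$. This property is preserved by any tensor product of linear maps. The number $\mathrm{OPT}_k$ is the least value of $\|\mathbf A-\mathbf B\|_F^2$ over such tensors $\mathbf B$.

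An operator on some of the modes acts as the identity on the others. We write $M_J=\bigotimes_{i\in J}M_i$. If $0\preceq M_i\preceq M_i'$ for all $i$, then $M_J\preceq M_J'$. For a *product projection* $P=P_1\otimes\cdots\otimes P_d$, the error equals $\|\mathbf A\|_F^2-\langle\mathbf A,P\mathbf A\rangle$.

By the Eckart–Young theorem, if the matrix $Y'$ has rank at most $k$, then

$$\|Y-Y'\|_F^2\ge\|Y\|_F^2-k\|Y\|^2.\tag{3}$$

We also need nets. Suppose the mode sizes are at most $n$. In each mode take a maximal $(\eta/d)$-separated set of projections of rank at most $r$, in operator norm. Let $\mathcal N(r,\eta)$ be the set of their products. Comparing volumes gives

$$|\mathcal N(r,\eta)|\le(1+2d/\eta)^{dn^2}.\tag{4}$$

Changing one factor at a time shows that every product projection with factors of rank at most $r$ is within $\eta$ of a member of $\mathcal N(r,\eta)$.

## 3. A FEW MODES AT A TIME SUFFICE

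The next lemma is the Chebyshev approximation of a conjunction, as in [Linial and Nisan 1990; Nisan and Szegedy 1994], applied to commuting operators.

LEMMA 1. *Let $J$ be a set of at most $b$ modes, let $0<\gamma<1$, and put $m=\lceil\sqrt b\log_2(2/\gamma)\rceil$. There are numbers $c_K$, indexed by the sets $K\subseteq J$ with $|K|\le m$, such that $\sum_K|c_K|\le7^m$ and*

$$\Big\|M_J-\sum_Kc_K\bigotimes_{i\in K}(I-M_i)\Big\|\le\gamma$$

*whenever $0\preceq M_i\preceq I$ for all $i\in J$. They can be computed in time $m(b+1)^{O(\min\{m,b\})}$.*

Proof. Let $T_m$ be the Chebyshev polynomial, and put $f(w)=T_m(1+1/b-w)/T_m(1+1/b)$. We have

$$T_m(1+1/b)\ge\tfrac12(1+1/\sqrt b)^m\ge2^{m/\sqrt b-1}\ge1/\gamma .$$

Hence $f(0)=1$ and $|f|\le\gamma$ on $[1/b,1]$.

Substitute $w=\frac1b\sum_{i\in J}y_i$ and reduce using $y_i^2=y_i$. The result is a multilinear polynomial $\sum_Kc_K\prod_{i\in K}y_i$. It is within $\gamma$ of $\prod_{i\in J}(1-y_i)$ on $\{0,1\}^J$. The difference is multilinear, so the same bound holds on $[0,1]^J$. Passing to a product of eigenbases of the $M_i$ gives the operator inequality.

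The coefficients of the linear form $1+1/b-w$ have absolute values summing to at most 3. The recurrence $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$ therefore gives the bound $7^m$. It also computes the $c_K$ in the stated time. □

Proof of Theorem 2. Apply Lemma 1 with $J=[d]$, $b=d$ and $\gamma=c\varepsilon/5$. Let $\sigma=\sum_K|c_K|$.

A trial draws $K$ with probability $|c_K|/\sigma$ and, independently, $x$ from $q$. It reads $\mathbf A$ and $q$ at the at most $n^m$ indices that agree with $x$ outside $K$, and forms the vector

$$F=\mathbf A(\cdot,x_{-K})/\sqrt{q(x_{-K})}.$$

By (2), $|F|\le1$. For any operator $O$ on the modes in $K$, the expectation of $F^TOF$ over $x$ is $\langle\mathbf A,O\mathbf A\rangle$. So for each product projection $P$, the random variable

$$Y(P)=\sigma\,\mathrm{sgn}(c_K)\,F^T\Big(\bigotimes_{i\in K}(I-P_i)\Big)F$$

satisfies $|Y(P)|\le7^m$ and $|\mathbf E\,Y(P)-\langle\mathbf A,P\mathbf A\rangle|\le\gamma$.

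Perform $O(49^m\gamma^{-2}dn^2\log(d/\gamma))$ trials. By Hoeffding's inequality and (4), with probability $9/10$ the empirical mean of $Y(P)$ is within $2\gamma$ of $\langle\mathbf A,P\mathbf A\rangle$ for every $P\in\mathcal N(k,\gamma)$.

Output the member of the net with the largest empirical mean. Its error is at most $\mathrm{OPT}_k+5\gamma\le\mathrm{OPT}_k+\varepsilon\|\mathbf A\|_F^2$. The number of samples and queries is $n^{O(m)}$. □

## 4. THE ALGORITHM

The preceding proof searches a net and reads whole fibers. We now avoid both. The algorithm visits the modes in order and chooses a matrix $0\preceq M_t\preceq I$ of rank at most $r$ for each. It does not simply keep the top $r$ directions. It also shrinks them, by the rule used in Frequent Directions [Liberty 2013].

To *sample a fiber* in mode $t$, draw $x$ from $q$ and put

$$a=\mathbf A(\cdot,x_{-t})/\sqrt{q(x_{-t})},\qquad\pi_a=q(\cdot\mid x_{-t}).$$

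Only $x$ is stored. Since $q(x_{-t})=q(x)/\pi_a(x_t)$, we can compute any entry of $a$. By (2),

$$a(j)^2\le\pi_a(j),\qquad|a|\le1,\qquad\mathbf E\,aa^T=\mathbf A_{(t)}\mathbf A_{(t)}^T.\tag{5}$$

Divide the modes into at most $g$ groups of at most $b$ modes each. Let $J_t$ be the set of modes that precede $t$ in its group. Once their matrices are chosen, define the $n_t\times n_t$ matrix $\rho_t$ by

$$u^T\rho_tv=\langle\mathbf A,(M_{J_t}\otimes uv^T)\mathbf A\rangle,$$

where $uv^T$ acts on mode $t$. Then $0\preceq\rho_t\preceq\mathbf A_{(t)}\mathbf A_{(t)}^T$.

**Algorithm**

Input: access to $\mathbf A$, and $k,g,r,\varepsilon$. Set

$$\xi=\frac{c\varepsilon}{10(r+1)kd},\qquad s=\lceil100d/\xi^2\rceil .$$

For $t=1,\dots,d$:

(1) (**Sample fibers**) Independently sample fibers $a_1,\dots,a_s$ in mode $t$. Let $S$ be the matrix with columns $a_p/\sqrt s$.

(2) (**Normalize**) Compute a symmetric $s\times s$ matrix $W$ with $\|W-S^TS\|\le\xi$. Let $D=(W+2\xi I)^{-1/2}$ and $U=SD$.

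(3) (**Estimate**) Compute a symmetric matrix $R$ with $\|R-S^T\rho_tS\|\le\xi^2$. Let $\Gamma=DRD$.

(4) (**Shrink**) Let $\gamma_1\ge\cdots\ge\gamma_s$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $v_j$. Put $\tau=\max\{\gamma_{r+1},0\}$ and

$$X=\sum_{j:\gamma_j>\tau}(1-\tau/\gamma_j)\,v_jv_j^T,\qquad M_t=UXU^T.$$

Output $V_t=\mathrm{span}\{Uv_j:\gamma_j>\tau\}$.

The matrices $S$, $U$ and $M_t$ are kept implicitly. Since $\|D\|^2\le1/\xi$, the matrix $M_t$ is a combination of the $s^2$ matrices $a_pa_{p'}^T$ with coefficients of total absolute value at most $s/\xi$.

For Step 2, note that $a(j)a'(j)/\pi_{a'}(j)$, with $j$ drawn from $\pi_{a'}$, has mean $a^Ta'$ and second moment at most 1. So $Z^{O(1)}$ trials estimate each $a_p^Ta_{p'}$ within $\xi$, with failure probability at most $1/(100ds^2)$. Dividing these estimates by $s$ gives $W$.

For Step 3 it likewise suffices to estimate each $a_p^T\rho_ta_{p'}$ within $\xi^2$. The next lemma does this.

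LEMMA 2. *Let $|J|\le b$. For $i\in J$, let $0\preceq M_i\preceq I$ be given as a combination of the kind just described. Let $O$ be the identity, or $aa'^T$ for two sampled fibers in a mode outside $J$. Then $\langle\mathbf A,(M_J\otimes O)\mathbf A\rangle$ can be estimated within $\xi^2$, with failure probability at most $1/(100ds^2)$, in time $Z^{O(\min\{b,\sqrt b\log Z\})}$.*

Proof. First consider a quantity $\langle\mathbf A,uv^T\mathbf A\rangle$, where $u$ and $v$ are tensor products of sampled fibers over a set $K$ of modes. Let $\pi$ be the product of the distributions attached to the factors of $v$. Draw $x$ from $q$ and $y$ from $\pi$ independently, and put

$$Y=\frac{u(x_K)\,\mathbf A_x}{q(x)}\cdot\frac{v(y)\,\mathbf A(y,x_{-K})}{\pi(y)} .$$

Then $\mathbf E\,Y=\langle\mathbf A,uv^T\mathbf A\rangle$. By (2) and (5),

$$\mathbf E\,Y^2\le\sum_{x_K}u(x_K)^2\sum_{y,\,x_{-K}}\mathbf A(y,x_{-K})^2\le1 .$$

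Now apply Lemma 1 with $\gamma=\xi^2/2$, so that $m=O(\sqrt b\log Z)$. Put $m'=\min\{m,b\}$. Replacing $M_J$ by its approximation changes the quantity we want by at most $\xi^2/2$.

Expand each factor $I-M_i$. This gives a combination of at most $(b+1)^{m'}(s^2+1)^{m'}$ quantities of the first kind. Their coefficients have total absolute value at most

$$\sigma'=7^m(1+s/\xi)^{m'}.$$

Both numbers are $Z^{O(m')}$, because $7^m=Z^{O(\sqrt b)}$ and $m'\ge\sqrt b$.

Estimate each term by the mean of $\lceil400ds^2\sigma'^2/\xi^4\rceil$ independent trials. The combined estimate has variance at most $\xi^4/(400ds^2)$. Chebyshev's inequality finishes the proof. □

## 5. ANALYSIS

Define

$$\theta_t=\|(I-M_t)^{1/2}\rho_t(I-M_t)^{1/2}\|,\qquad e_t=\mathrm{Tr}\big((I-M_t)\rho_t\big).$$

Thus $e_t$ is the mass removed at step $t$, and $\theta_t$ is the most removed in any one direction. Shrinking spreads the removed mass over $r+1$ directions, while a tensor of rank $k$ can use only $k$ of them. The next two lemmas make this precise. They adapt the analysis of Frequent Directions in [Liberty 2013; Ghashami and Phillips 2014].

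LEMMA 3. *Let $U$ be any matrix with more than $r$ columns, and let $\Gamma$ be symmetric. Suppose that*

$$UU^T\preceq I,\qquad\|\rho_t^{1/2}(I-UU^T)\rho_t^{1/2}\|\le3\xi,\qquad\|\Gamma-U^T\rho_tU\|\le\xi .$$

*Then Step 4 gives $\dim V_t\le r$, $\;0\preceq M_t\preceq P_t$, and*

$$\theta_t\le\frac{e_t}{r+1}+5\xi.\tag{6}$$

Proof. At most $r$ eigenvalues exceed $\tau$. Also $0\preceq X\preceq I$, and the range of $M_t$ lies in $V_t$. This proves the first two assertions.

The matrix $(I-X)^{1/2}\Gamma(I-X)^{1/2}$ has eigenvalues $\min\{\gamma_j,\tau\}$. It is within $\xi$ of the positive semidefinite matrix

$$\Omega=(I-X)^{1/2}U^T\rho_tU(I-X)^{1/2}.$$

So $\|\Omega\|\le\tau+\xi$. If $\tau>0$, then $r+1$ of those eigenvalues equal $\tau$, and hence $\mathrm{Tr}\,\Omega\ge(r+1)(\tau-\xi)$. If $\tau=0$, this bound is trivial.

Write $I-M_t=(I-UU^T)+U(I-X)U^T$ and multiply on both sides by $\rho_t^{1/2}$. The resulting matrix has norm $\theta_t$ and trace $e_t$. Its first summand is positive semidefinite with norm at most $3\xi$. Its second summand has the same nonzero eigenvalues as $\Omega$. Therefore $\theta_t\le\tau+4\xi$ and $e_t\ge(r+1)(\tau-\xi)$, which gives (6). □

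LEMMA 4. *Suppose that $0\preceq M_t\preceq I$ and (6) hold for every $t$. Then $\Lambda=\|\mathbf A\|_F^2-\langle\mathbf A,M_{[d]}\mathbf A\rangle$ satisfies*

$$\Lambda\le\frac{r+1}{r+1-gk}\,\mathrm{OPT}_k+\frac{c\varepsilon}2 .$$

Proof. Let $E_t=M_1\otimes\cdots\otimes M_{t-1}\otimes(I-M_t)$. These operators are positive semidefinite, and $\sum_tE_t=I-M_{[d]}\preceq I$.

Let $Y_t$ be the mode-$t$ unfolding of $E_t^{1/2}\mathbf A$. Since $M_{[t-1]}\preceq M_{J_t}$, we have

$$Y_tY_t^T\preceq(I-M_t)^{1/2}\rho_t(I-M_t)^{1/2}.$$

So $\|Y_t\|^2\le\theta_t$.

Let $\mathbf B$ be a best approximation of multilinear rank at most $k$. Since $E_t^{1/2}$ is a tensor product, $E_t^{1/2}\mathbf B$ also has multilinear rank at most $k$. By (3),

$$\mathrm{OPT}_k\ge\sum_t\|E_t^{1/2}(\mathbf A-\mathbf B)\|_F^2\ge\sum_t\big(\|Y_t\|_F^2-k\theta_t\big)=\Lambda-k\sum_t\theta_t .$$

Over a group $J$, the sum of the $e_t$ telescopes to $\|\mathbf A\|_F^2-\langle\mathbf A,M_J\mathbf A\rangle$, which is at most $\Lambda$. So (6) gives $\sum_t\theta_t\le g\Lambda/(r+1)+5d\xi$. Rearranging,

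$$\Lambda\le\frac{r+1}{r+1-gk}\,(\mathrm{OPT}_k+5kd\xi).$$

Finally, $r+1-gk\ge1$ and $5(r+1)kd\xi=c\varepsilon/2$. □

Proof of Theorem 1. By (5) and independence,

$$\mathbf E\,\|SS^T-\mathbf A_{(t)}\mathbf A_{(t)}^T\|_F^2\le1/s .$$

This is the basic estimate of [Frieze et al. 2004, Lemma 2]. By Markov's inequality, with probability at least $0.99$ we have $\mathbf A_{(t)}\mathbf A_{(t)}^T\preceq SS^T+\xi I$ in every mode. The algorithm makes at most $3ds^2$ further estimates, and all of them succeed with probability at least $0.97$. Assume that these events occur.

We verify the hypotheses of Lemma 3, by induction on $t$. Step 2 gives

$$S^TS+\xi I\preceq W+2\xi I\preceq S^TS+3\xi I .$$

Since $UU^T=S(W+2\xi I)^{-1}S^T$, it follows that

$$0\preceq I-UU^T\preceq I-S(S^TS+3\xi I)^{-1}S^T=3\xi\,(SS^T+3\xi I)^{-1}.$$

Together with $\rho_t\preceq SS^T+\xi I$, this gives the first two hypotheses. The third follows from Step 3 and $\|D\|^2\le1/\xi$.

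Now $M_{[d]}\preceq P_1\otimes\cdots\otimes P_d$, so

$$\mathrm{OPT}_r\le\mathrm{err}(V_1,\dots,V_d)\le\Lambda .$$

Lemma 4 and (2) give (1). If $g=1$, two more uses of Lemma 2, with $J=\emptyset$ and $J=[d]$, estimate $\Lambda$ within $2\xi^2\le c\varepsilon/2$. This estimate is the required number. The running time is dominated by the uses of Lemma 2. □

### 5.1 Proof of Theorem 4

Normalize so that $\|\mathbf A\|_F=1$, and take $c=g=1$. If $n_t\le r$, put $M_t=I$ and $V_t=\mathbb R^{n_t}$, so that (6) holds trivially. Otherwise we apply Step 4 with $U=I$. By Lemma 3, all we need is a symmetric $\Gamma$ within $\xi$ of $\rho_t$.

Let $u,v$ be standard basis vectors. The entry $u^T\rho_tv$ is the expectation, in the given state, of the observable

$$M_1\otimes\cdots\otimes M_{t-1}\otimes\tfrac12(uv^T+vu^T).$$

Each factor is a known symmetric matrix of norm at most 1. Measure each of these modes in an eigenbasis of its factor, and multiply the observed eigenvalues. The product is an unbiased estimate and lies in $[-1,1]$.

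Hence $O(n^2\xi^{-2}\log(dn))$ copies per entry give all entries within $\xi/(2n)$, with total failure probability at most $1/20$. Each change of basis acts on $O(\log n)$ qubits. With polynomially many gates it can be implemented accurately enough that the total bias is below $\xi/(2n)$. Thus $\|\Gamma-\rho_t\|\le\xi$.

Lemma 4 now gives (1) as before. Measuring $M_{[d]}$ in the same way estimates $\Lambda$ within $\varepsilon/2$, with failure probability at most $1/20$. □

## 6. THE LOWER BOUND

We first fix the parameters. In setting (a) let $\eta=1/100$. In setting (b) let $\eta=\min\{1/100,\beta/40\}$.

Let $\kappa=2^\ell$ be the largest power of two with $2\kappa\le k$. Then $\kappa\ge2$ and $\kappa>k/4$, so $\kappa\ge k^{1/3}$. Let $C$ be the least power of two with $C-1\ge4\lambda/\eta$. Then $C\le9\lambda/\eta$ and

$$r\le\eta(C-1)\kappa.\tag{7}$$

Put

$$n=C\kappa,\qquad N=n^d,\qquad L=\lceil4C/\eta\rceil,\qquad m=\lfloor\sqrt{d/L}\rfloor .$$

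By taking $\delta$ small we may assume that $d\ge L$ and that $d$ is large in terms of $\eta$. Since $L\le37\lambda/\eta^2$, we have $m\ge(\eta/13)\sqrt{d/\lambda}$.

We split each mode into $C$ orthogonal subspaces, called *classes*. Let $\mathbb G$ be the binary vector space with $C$ elements. For $\alpha\in\mathbb G$ choose orthogonal $\kappa\times\kappa$ matrices $F_\alpha$. Let $h$ be the largest absolute value of an entry of $F_\alpha F_{\alpha'}^T$ with $\alpha\ne\alpha'$. The following claim is proved in Section 6.1.

Claim 1. *We can achieve $h\le\kappa^{-1/C^2}$. If $\kappa\ge C^6$, we can achieve $h\le\kappa^{-1/8}$.*

For $z\in\mathbb G$, stack the blocks $(-1)^{z\cdot\alpha}F_\alpha/\sqrt C$ to form an $n\times\kappa$ matrix $U_z$. Then $U_z^TU_{z'}$ is $I$ if $z=z'$ and $0$ otherwise. So the matrices $\Pi_z=U_zU_z^T$ are mutually orthogonal projections of rank $\kappa$, and they sum to $I$. Their ranges are the classes.

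For a signed measure $w$ on $\mathbb G^d$, define the $N\times N$ matrix

$$\Sigma(w)=C^d\sum_{z\in\mathbb G^d}w(z)\,\Pi_{z_1}\otimes\cdots\otimes\Pi_{z_d}.$$

Write indices as $x_i=(\alpha_i,u_i)$ and $x_i'=(\alpha_i',u_i')$ in $\mathbb G\times[\kappa]$. Then

$$\Sigma(w)_{x,x'}=\Big(\sum_zw(z)(-1)^{\sum_iz_i\cdot(\alpha_i+\alpha_i')}\Big)\prod_{i=1}^d\big(F_{\alpha_i}F_{\alpha_i'}^T\big)_{u_iu_i'}.\tag{8}$$

If $w$ is a probability distribution, then $\Sigma(w)$ is a covariance matrix with unit diagonal and norm at most $C^d=N/\kappa^d$. The uniform distribution gives the identity matrix.

We want distributions that hide a class $j\ne0$. A typical string will have class $j$ in one mode and class $0$ in all the others. Yet the joint law of any $m$ modes will not depend on $j$. The next lemma supplies the correction that makes this possible. It is a variant of the dual polynomial in [Špalek 2008].

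LEMMA 5. *There is a function $\psi$ on $\{0,\dots,d\}$ such that $\psi(1)=1$, $\;\sum_{t\ge2}|\psi(t)|\le\eta/C$, and $\sum_t\psi(t)p(t)=0$ for every polynomial $p$ of degree at most $m$.*

Proof. Let $\mathcal T=\{0,1\}\cup\{Li^2:1\le i\le m\}$. For $t\in\mathcal T$, take $\psi(t)$ proportional to $\prod_{t'\in\mathcal T\setminus\{t\}}(t-t')^{-1}$, scaled so that $\psi(1)=1$. Elsewhere put $\psi=0$. This is a divided difference on $m+2$ points, so it annihilates polynomials of degree at most $m$. Moreover,

$$|\psi(Li^2)|=\frac1{Li^2}\prod_{\substack{1\le j\le m\\ j\ne i}}\frac{Lj^2-1}{L|i^2-j^2|}\le\frac1{Li^2}\cdot\frac{2\,(m!)^2}{(m-i)!\,(m+i)!}\le\frac2{Li^2}.$$

The sum over $i$ is less than $4/L\le\eta/C$. □

For $j\in\mathbb G\setminus\{0\}$, let $\mu_{j,t}$ be the uniform distribution on strings in $\{0,j\}^d$ with exactly $t$ coordinates equal to $j$. Define

$$w_j=\frac1\nu\Big(\mu_{j,1}+\sum_{t\ge2}\psi(t)\mu_{j,t}+\sum_{l\ne0}\sum_{t\ge2}|\psi(t)|\,\mu_{l,t}+\eta\cdot\mathrm{uniform}\Big),$$

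where $\nu$ makes the total mass 1. The measure in parentheses is nonnegative. Its mass $\nu$ does not depend on $j$, and $1+\eta\le\nu\le1+2\eta$. Thus $w_j$ is $\mu_{j,1}/\nu$ plus a nonnegative measure of mass at most $2\eta$.

Let $w_0$ be the average of the $w_j$ over $j\ne0$, and put $\Sigma_j=\Sigma(w_j)$ for all $j\in\mathbb G$. For a product projection $P$, define

$$\mathrm{val}_j(P)=\frac{\mathrm{Tr}(P\Sigma_j)}N=\sum_zw_j(z)\prod_i\frac{\mathrm{Tr}(P_i\Pi_{z_i})}\kappa .$$

LEMMA 6. *(1) For every $j$ we have $\Sigma_j\succeq(\eta/2)I$, and every entry of $\Sigma_j-\Sigma_0$ has absolute value at most $2h^m$.*

*(2) For $j\ne0$, the projection $P^{(j)}=(\Pi_0+\Pi_j)^{\otimes d}$ has factors of rank at most $k$, and $\mathrm{val}_j(P^{(j)})\ge1-2\eta$.*

*(3) If the factors of $P$ have rank at most $r$, then $\mathrm{val}_0(P)\le3\eta$.*

Proof. (1) The uniform part of $w_j$ gives the first assertion.

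Let $\psi_j=\sum_{t\ge0}\psi(t)\mu_{j,t}$. Suppose $f$ depends on at most $m$ coordinates. On $\{0,j\}^d$ it is a combination of products of at most $m$ indicators $[z_i=j]$. A product of $e$ distinct indicators has mean $\binom te/\binom de$ under $\mu_{j,t}$, which is a polynomial of degree $e$ in $t$. By Lemma 5, $\sum_z\psi_j(z)f(z)=0$.

For $j,l\ne0$ we have $w_j-w_l=(\psi_j-\psi_l)/\nu$, since $\mu_{j,0}=\mu_{l,0}$. This difference has total absolute mass at most $2(1+\eta/C)/\nu\le2$. Apply (8) to it.

- If $\alpha_i\ne\alpha_i'$ for at most $m$ modes, the first factor vanishes.
- Otherwise the first factor is at most 2 in absolute value, and the product is at most $h^m$.

Averaging over $l$ proves the second assertion.

(2) The factors have rank $2\kappa\le k$. Every string in the support of $\mu_{j,1}$ contributes its full weight, so the value is at least $1/\nu\ge1-2\eta$.

(3) Each ratio $\mathrm{Tr}(P_i\Pi_z)/\kappa$ lies in $[0,1]$. So for $j\ne0$,

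$$\mathrm{val}_j(P)\le2\eta+\frac1d\sum_i\frac{\mathrm{Tr}(P_i\Pi_j)}\kappa .$$

Average over $j$, and use $\sum_j\mathrm{Tr}(P_i\Pi_j)\le r$ together with (7). □

The next lemma shows that covariances with close entries are hard to tell apart, even adaptively. It plays the role of the Gaussian distinguishing bound in [Aaronson and Ambainis 2018].

LEMMA 7. *Let $\Sigma\succeq\sigma I$ with $\sigma>0$. Let $\Sigma'$ be a covariance matrix whose entries differ from those of $\Sigma$ by at most $\gamma$. Suppose a randomized algorithm adaptively reads at most $Q$ coordinates of a vector. Then its output distributions on inputs from $N(0,\Sigma)$ and $N(0,\Sigma')$ are within $Q^2\gamma/\sigma$ in total variation.*

Proof. We may assume that the algorithm is deterministic, that it reads exactly $Q$ distinct coordinates, and that $\omega=Q\gamma/\sigma<1$.

The answers $v\in\mathbb R^Q$ determine the list $K(v)$ of coordinates read. Under a covariance $\Theta$, the density of the answers at $v$ is $p_\Theta(v)$, the Gaussian density whose covariance is the principal submatrix $\Theta_{K(v)}$.

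For every list $K$ of length $Q$ we have $\|\Sigma_K-\Sigma_K'\|\le Q\gamma$. So for both $\Theta=\Sigma$ and $\Theta=\Sigma'$,

$$(1-\omega)\Sigma_K\preceq\Theta_K\preceq(1+\omega)\Sigma_K .$$

Use the left inequality in the exponent of the density and the right one in the determinant. This gives

$$p_\Theta(v)\ge\Big(\frac{1-\omega}{1+\omega}\Big)^{Q/2}p_{(1-\omega)\Sigma}(v)\ge(1-\omega)^Q\,p_{(1-\omega)\Sigma}(v).$$

The function $p_{(1-\omega)\Sigma}$ integrates to 1, because it is the density of the answers on another input distribution. So the two laws share mass at least $(1-\omega)^Q\ge1-Q\omega$. □

We now define the inputs. Let $\mathbf G$ be a Gaussian tensor with covariance $\Sigma_j$. For a standard normal $y$ with density $\varphi$,

$$\mathbf E\,(|y|-H)_+^2\le2\varphi(H)\int_0^\infty t^2e^{-Ht}\,dt=4\varphi(H)/H^3 .$$

Choose $H$ so that this is at most $\eta^2/100$. For $\eta=1/100$ we take $H=5$.

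Let $\bar{\mathbf G}$ be $\mathbf G$ with its entries clipped to $[-H,H]$. Given $\mathbf G$, let $\mathbf R$ have independent $\pm1$ entries with means $\bar{\mathbf G}_x/H$. The input is $\mathbf A=\mathbf R$ in setting (a), and $\mathbf A=\bar{\mathbf G}$ in setting (b).

Let $\mathcal P$ consist of $\mathcal N(r,\eta)$ and the projections $P^{(l)}$ with $l\ne0$. The next claim is also proved in Section 6.1.

Claim 2. *For each $j\in\mathbb G$, with probability at least $0.95$,*

$$\Big|\,\|P\bar{\mathbf G}\|_F/\sqrt N-\sqrt{\mathrm{val}_j(P)}\,\Big|\le2\eta\quad\text{for all }P\in\mathcal P\cup\{I\},$$

$$\|P(\mathbf R-\bar{\mathbf G}/H)\|_F\le\eta\sqrt N\quad\text{for all }P\in\mathcal P .$$

Proof of Theorem 3. Call the event of Claim 2 *typical*. For a product projection $P$ with factors of rank at most $r$, let $P'\in\mathcal N(r,\eta)$ be a nearest member of the net. We show that on the typical event:

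- (i) if $j\ne0$, then $\mathrm{OPT}_k\le\beta_1\|\mathbf A\|_F^2$;
- (ii) if $\mathrm{val}_j(P')\le30\eta$, then the error of $P$ exceeds $\beta_2\|\mathbf A\|_F^2$.

In setting (a) we have $\|\mathbf A\|_F^2=N$. For members of $\mathcal P$, the ratio $\|P\mathbf A\|_F/\sqrt N$ is within $0.014$ of $\sqrt{\mathrm{val}_j(P)}/5$. By Lemma 6(2), this ratio exceeds $0.18$ for $P^{(j)}$, and $0.18^2>0.03$. This proves (i). Under the hypothesis of (ii), the ratio for $P$ is at most $\sqrt{0.3}/5+0.014+0.01<0.14$, and $0.14^2<0.02$. This proves (ii).

In setting (b), Claim 2 with $P=I$ gives $\big|\,\|\mathbf A\|_F/\sqrt N-1\big|\le2\eta$. So the uniform distribution satisfies the assumptions with $\phi=H^2N$ and $c=1/(2H^2)$. Also

$$\frac{\|P^{(j)}\mathbf A\|_F}{\|\mathbf A\|_F}\ge\frac{1-4\eta}{1+2\eta}\ge1-6\eta,$$

and under the hypothesis of (ii),

$$\frac{\|P\mathbf A\|_F}{\|\mathbf A\|_F}\le\frac{\sqrt{30\eta}+2\eta}{1-2\eta}+\eta<6\sqrt\eta .$$

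Since $36\eta<\beta$, both (i) and (ii) follow.

Now take an algorithm that reads at most $Q$ entries. Its samples are uniform, so it can generate them itself. Each entry of $\mathbf A$ is a function of the corresponding entry of $\mathbf G$ and of independent randomness. By Lemmas 6(1) and 7, its output distributions under $\Sigma_j$ and $\Sigma_0$ are within

$$\Delta=4Q^2h^m/\eta$$

in total variation.

Suppose it solves the decision problem. Under $\Sigma_j$ with $j\ne0$, typical inputs are yes-instances by (i). Under $\Sigma_0$, typical inputs are no-instances by (ii) and Lemma 6(3). In each case the algorithm is right with probability at least $0.95\cdot\frac23>0.6$. Hence $\Delta\ge1/5$.

Suppose instead that it solves the search problem, with output $P$. Choose $j\ne0$ uniformly. If the input is drawn using $\Sigma_j$, then (i) and (ii) show that $\mathrm{val}_j(P')>30\eta$ with probability more than $0.6$. If the input is drawn using $\Sigma_0$, then $P'$ is independent of $j$, and the mean of $\mathrm{val}_j(P')$ over $j$ is $\mathrm{val}_0(P')\le3\eta$. By Markov's inequality, the same event then has probability at most $0.1$. Hence $\Delta\ge1/2$.

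In both cases

$$Q\ge\sqrt{\eta/20}\;h^{-m/2}.$$

Substitute the two bounds of Claim 1, together with $\kappa\ge k^{1/3}$, $C\le9\lambda/\eta$ and $m\ge(\eta/13)\sqrt{d/\lambda}$. The second bound of Claim 1 applies once $k\ge4(9\lambda/\eta)^6$. This gives both parts of the theorem for small enough $\delta$. □

The proof treats the output subspaces as explicit. An algorithm that describes them through fibers can be made explicit by reading those fibers, at a cost of $n$ queries each. So the lower bound applies to its running time, up to a factor of $n+1$.

### 6.1 Proof of Claims 1 and 2

For Claim 1, let $R_\theta$ be the rotation of the plane through the angle $\theta$. Assign to the elements of $\mathbb G$ the distinct angles $\theta_\alpha\in\{i\pi/(2C):0\le i<C\}$, and put $F_\alpha=R_{\theta_\alpha}^{\otimes\ell}$. For $\alpha\ne\alpha'$, every entry of $R_{\theta_\alpha-\theta_{\alpha'}}$ has absolute value at most

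$$\cos\frac{\pi}{2C}\le e^{-\pi^2/(8C^2)}\le2^{-1/C^2}.$$

So $h\le\kappa^{-1/C^2}$.

If $\kappa\ge C^6$, then $e^{\ell/8}\ge C$. A Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of $\{0,1\}^\ell$. We can therefore greedily choose $C$ words $y^\alpha$ at pairwise distance at least $\ell/4$. Put $F_\alpha=\bigotimes_{p=1}^\ell R_{y_p^\alpha\pi/4}$. Each position where two words differ contributes a factor $2^{-1/2}$ to every entry of $F_\alpha F_{\alpha'}^T$. So $h\le2^{-\ell/8}=\kappa^{-1/8}$.

For Claim 2, note that $n\le d\kappa$, since $C\le L\le d$. By (4),

$$\log|\mathcal P|=O(\kappa^2d^3\log(d/\eta))=o(\kappa^d)\tag{9}$$

as $d\to\infty$, uniformly in $\kappa\ge2$.

Fix $P$. The quantity $\|P\mathbf G\|_F/\sqrt N$ has mean square $\mathrm{val}_j(P)$. It is a $\kappa^{-d/2}$-Lipschitz function of a standard Gaussian vector, because $\|\Sigma_j\|\le N/\kappa^d$.

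A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\sigma^2)}$ [Boucheron et al. 2013]. So the mean of our quantity is within $\kappa^{-d/2}\le\eta/2$ of $\sqrt{\mathrm{val}_j(P)}$. The quantity itself is then within $\eta$ of $\sqrt{\mathrm{val}_j(P)}$, except with probability $2e^{-\eta^2\kappa^d/8}$. By (9), for large $d$ this holds for all $P\in\mathcal P\cup\{I\}$ with probability at least $0.99$.

The entries of $\mathbf G$ are standard normal. By the choice of $H$ and Markov's inequality, $\|\mathbf G-\bar{\mathbf G}\|_F\le\eta\sqrt N$ with probability at least $0.99$. This proves the first inequality of the claim.

For the second, condition on $\mathbf G$. The entries of $\mathbf Y=\mathbf R-\bar{\mathbf G}/H$ are independent, have mean zero, and lie in intervals of length 2. For a unit tensor $\mathbf u$, Hoeffding's inequality gives

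$$\Pr\big(\langle\mathbf u,\mathbf Y\rangle>\eta\sqrt N/2\big)\le e^{-\eta^2N/8}.$$

By (7), each $P\in\mathcal P$ has rank at most $r^d\le\eta^dN$. So the unit sphere of its range has a $\frac12$-net of size at most $5^{\eta^dN}$, and $\|P\mathbf Y\|_F$ is at most twice the largest value of $\langle\mathbf u,\mathbf Y\rangle$ on that net. The total failure probability is at most $|\mathcal P|\,5^{\eta^dN}e^{-\eta^2N/8}$. By (9) and $N\ge\kappa^d$, this is below $0.01$ for large $d$. □

## 7. RELATED AND RECENT WORK

The truncated higher-order SVD [De Lathauwer et al. 2000] has squared error at most $d\cdot\mathrm{OPT}_k$. Improving this factor for explicitly given tensors is raised as a problem in [Amsel et al. 2026]. Length-squared sampling was extended to tensors of fixed order in [Fernandez de la Vega et al. 2005], and applied one mode at a time in [Drineas and Mahoney 2007]. The closest predecessor of Theorem 2 is [Hayashi and Yoshida 2017], which estimates the Tucker error of a bounded tensor from a random subtensor whose size is exponential in $d$.

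For matrices, the gap between quantum and sampling-based algorithms is polynomial. Quartic upper and lower bounds appear in [Bakshi and Tang 2024] and [Chakrabarti et al. 2026]. For the different problem of spiked tensor PCA, [Hastings 2020] gives a quartic speedup over a classical spectral method. Superpolynomial query separations are well known for problems designed to exhibit them. Our use of Gaussian inputs with small correlations comes from one such problem, Forrelation [Aaronson 2010; Aaronson and Ambainis 2018]. We know of no earlier unconditional superpolynomial separation for a standard low-rank approximation problem under length-squared sampling.

Sweeping through the modes of a quantum state is familiar from agnostic tomography of product states and tensor networks [Bakshi et al. 2024; Cedillo Vayson de Pradenne and Cotler 2026]. The latter paper also refers to Frequent Directions, and we claim no novelty for shrinking as a device for tensor approximation. Our contribution is to determine what the Tucker problem costs with classical samples.

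Several questions remain open. The time in Theorem 1 exceeds the lower bound by logarithmic factors in the exponent. At output rank exactly $k$, Theorems 1 and 4 lose a factor $k+1$ in the error, and Theorem 2 avoids this only by exhaustive search. Finally, the lower bound $k^{\Omega(\sqrt{d/\lambda})}$ is proved for growing $\lambda$ only when $k$ is at least a fixed power of $\lambda$.
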